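# The Price of Anarchy of Deep EigenGames

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalised Eigenvalue Problems (GEPs), including Canonical Correlation Analysis (CCA), can be written as games in which each player learns one component. Deep versions restrict the players to a nonlinear class, such as a network architecture. The eigenvectors then need not be available as strategies, and the usual correctness proofs no longer apply. We determine how much is lost. We give a game with $k$ players whose equilibria attain one quarter of the joint top-$k$ optimum, for every GEP and every class. The constant is optimal: a better one requires exponentially many best responses, even if coalitions of $o(k)$ players may optimise arbitrary objectives. When a linear readout is allowed, a second game attains $0.33$ of the optimum with $k$ players and $1-\varepsilon$ of it with $4k/\varepsilon$ players, and this order of growth is necessary. Both games tolerate approximate best responses. Neither needs realisability, an eigengap or a semi-definite objective, so both reduce Deep CCA to a sequence of single-output problems.

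## 1 Introduction

A GEP $Aw=\lambda Bw$ is specified by a symmetric $A$ and a positive definite $B$. Its leading $k$ eigenvectors can be found jointly, by maximising $\operatorname{trace}(W^\top AW)$ subject to $W^\top BW=I_k$. They can also be found one at a time. The agreement between these two procedures underlies deflation methods and the EigenGame framework (Gemp et al., 2021, 2023).

Chapman, Lawry Aguila and Wells (2022) gave unconstrained utilities for this problem that depend only on inner products. Their motivation was to replace each vector by a neural network, and so to solve Deep CCA (Andrew et al., 2013) with small mini-batches. Their equilibrium theorem is proved by induction: if the parents of a player are exact eigenvectors, its best response is the next eigenvector.

For a fixed architecture this induction can fail at the first step. The best network is usually not an eigenfunction, and the class is not a vector space. The first player may therefore choose a feature that obstructs all the others. The same difficulty arises with sparse or non-negative components. We ask whether players who learn one component each can still compete with the best jointly chosen $k$ components of their class.

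Let $S$ be any class of strategies closed under multiplication by real scalars. The joint problem is

$$
\mathrm{OPT}_k=\sup\Big\{\operatorname{trace}(W^\top AW):\ w_1,\dots,w_k\in S,\ \ W^\top BW\preceq I_k\Big\}. \tag{1}
$$

We call such a $W$ *feasible*. Every $B$-orthonormal tuple from $S$ is feasible. If $S$ is the whole space and $\lambda_k\ge0$, then (1) equals $\lambda_1+\dots+\lambda_k$. Section 2.2 explains why the constraint has to be an inequality. The *price of anarchy* of a game is the worst ratio of $\mathrm{OPT}_k$ to the value of an equilibrium.

Existing rules do not give a bounded price. The game of Chapman et al. (2022) can have no equilibrium, and three standard deflation rules lose factors of order $\sqrt k$ or $k$ (Appendix A). The table gives the fractions of $\mathrm{OPT}_k$ that we guarantee, and the limits that we prove for algorithms built from best responses.

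| Output | Guarantee | Limit |
|---|---|---|
| $k$ feasible strategies, any $A$ | $1/4$ | $1/4$ as $k\to\infty$ |
| $k$ strategies and a readout, $A\succeq0$ | $k/(2k-1)-\varepsilon$ | $k/(2k-1)$ |
| $k$ hierarchical players and a readout, any $A$ | $0.33$ | $0.365$ for large $k$ |
| $m$ strategies and a rank-$k$ readout, any $A$ | $m/(m+4k)$ | $m/(m+k-1)$ |

### 1.1 Notation

Strategies lie in a real Hilbert space $H$ with inner product $B(w,w')=\langle w,w'\rangle$. The form $A$ is bounded and symmetric, and $A[w]=A(w,w)$. For a tuple $W$ we write $\tilde A(W)$ and $\tilde B(W)$ for its two Gram matrices. The operator $ww^*$ sends $x$ to $\langle w,x\rangle w$. If $W$ is feasible, then

$$
M=\textstyle\sum_iw_iw_i^*\quad\text{satisfies}\quad 0\preceq M\preceq I,\qquad \operatorname{trace}M\le k. \tag{2}
$$

We assume $\mathrm{OPT}_k>0$. Note that $\mathrm{OPT}_1\le \mathrm{OPT}_k\le k\,\mathrm{OPT}_1$.

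A game is *hierarchical* if the utility $\mathcal U_j$ of player $j$ depends only on its own strategy and on its parents $w_1,\dots,w_{j-1}$. For $\alpha\in(0,1]$, a profile is an *$\alpha$-equilibrium* if $\mathcal U_j(w_j)\ge\alpha\sup_S\mathcal U_j$ for every $j$, and no player gains by rescaling its strategy. The case $\alpha=1$ is a Nash equilibrium.

## 2 A Constraint-Free Game for Arbitrary Classes

Both of our games use the first-player utility of Chapman et al. (2022), applied to modified forms:

$$
u(w;A',B')=A'[w]-\tfrac12\max(A'[w],0)\,B'[w].
$$

Let $B'$ be positive definite. On a line where $A'$ is positive, $u$ is maximised exactly when $B'[w]=1$. On any other line $u\le0$. Hence

$$
\sup_S u=\tfrac12\max\Big(0,\ \sup_{s\in S\setminus\{0\}}\frac{A'[s]}{B'[s]}\Big), \tag{3}
$$

and each player solves a top-1 GEP over its class.

### 2.1 Defining Utilities with a Barrier

In the first game every player keeps the original $A$. The metric $B$ is increased in the directions that the parents have already used.

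Put $b_j=(k+j)/(2k)$ for $0\le j\le k$. For player $j$, let $N=\sum_{l<j}w_lw_l^*$ and $G=\tilde B(w_1,\dots,w_{j-1})$. Let $\nu_1,\dots,\nu_k$ be the eigenvalues of $G$, padded with zeros. When $\|N\|<b_{j-1}$, define

$$
D_j=\sum_{i=1}^k\Big(\frac1{b_{j-1}-\nu_i}-\frac1{b_j-\nu_i}\Big),\qquad
q_j(x)=\frac1{b_j-x}+\frac1{D_j(b_j-x)^2},
$$

and

$$
B_j[w]=\langle w,q_j(N)w\rangle
=\overbrace{q_j(0)\,B[w]}^{\text{variance penalty}}
+\overbrace{z^\top\bar q_j(G)\,z}^{\text{overlap penalty}}. \tag{4}
$$

Here $z_l=B(w_l,w)$ and $\bar q_j(x)=(q_j(x)-q_j(0))/x$, extended continuously at zero. If $\|N\|\ge b_{j-1}$ we set $B_j=B$. This case never occurs at equilibrium.

**Definition 2.1.** The *Barrier EigenGame* has players $1,\dots,k$, strategy space $S$ and utilities $\mathcal U_j(w)=u(w;A,B_j)$.

The following result is proved in Appendix B.1.

**Theorem 2.2 (Price of anarchy).** *For every $A$, $B$ and $S$, every $\alpha$-equilibrium $W$ of the Barrier EigenGame is feasible for (1) and satisfies*

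$$
\operatorname{trace}\tilde A(W)\ge\frac\alpha4\,\mathrm{OPT}_k .
$$

### 2.2 Optimality of the Constant

We compare the game with a much larger family of methods. An *algorithm with coalitions of size $r$* knows $A$ and $B$, and accesses $S$ through queries. A query is any Borel score on $r$-tuples of lines through the origin. The answer is a tuple of lines in $S$ with maximal score, with ties broken by a fixed Borel total order. The algorithm may be adaptive and randomised, and its computation is unrestricted. Its output strategies must lie on lines that it has received.

Our hard classes are finite unions of lines, so maximisers exist. A best response to a continuous utility is one query, because the score of a line can be its utility at the best scale. The model therefore includes deflation, hierarchical games and repeated best-response dynamics.

**Theorem 2.3 (Four is optimal).** *For every $\varepsilon\in(0,1)$ there is $c>0$ such that the following holds for all large $k$. Consider any algorithm making at most $e^{ck}$ queries, with coalitions of size $r\le ck$. There is a class $S\subset\mathbb R^k$, with $A=B=I$ and $\mathrm{OPT}_k=k$, such that with probability at least $1-\varepsilon$ every feasible output has value at most $(1/4+\varepsilon)k$.*

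The proof is in Appendix C.2. The number four arises there as the upper edge of the Marchenko–Pastur law. Together, the two theorems show that the price of anarchy of the Barrier EigenGame, over all instances and all $k$, is exactly four.

In the construction with $r=1$, with high probability no two received lines are orthogonal. An algorithm then cannot even find a tuple with $W^\top BW=I_k$. This is the reason for the inequality in (1).

### 2.3 Stochastic Versions and Complexity

The game takes $k$ single-component optimisations and $k$ eigendecompositions of size below $k$. For example, for $s$-sparse components in $\mathbb R^d$ it examines $k\binom ds$ supports, where exhaustive joint search examines $\binom ds^k$.

For stochastic training, a player can maximise $2A[w]-B_j[w]^2$ and then rescale, since the optimal lines are the same. With the coefficients in (4) frozen, this objective is a polynomial of degree four in the covariances. Four independent mini-batches therefore give an unbiased gradient.

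Estimation error need only be controlled for pairs of strategies.

**Proposition 2.4 (Sample version).** *Suppose that sample forms $\hat A,\hat B$ differ from $A,B$ by at most $\delta$ on every pair of unit vectors of $S$, where $k\delta<\min(1/2,\mathrm{OPT}_k)$. Let $W$ be an $\alpha$-equilibrium of the game for $(\hat A,\hat B)$. Then $\sqrt{1-k\delta}\,W$ is feasible for (1), with value at least $\frac\alpha4(1-2k\delta)\mathrm{OPT}_k-2k\delta$.*

## 3 Linear Readouts and Application to Deep CCA

Learnt features are often passed to a small linear GEP before they are evaluated. For a finite-dimensional $V\subset H$, the *Ritz values* and *Ritz vectors* are the eigenvalues and orthonormal eigenvectors of $(A,B)$ restricted to $V$. Let $\mu_1\ge\dots\ge\mu_k$ be the top $k$ Ritz values, with negative or missing values replaced by zero. The value of the readout is

$$
\Phi_k(V)=\mu_1+\dots+\mu_k .
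$$

It increases with $V$. By (2) and Ky Fan's maximum principle, $\operatorname{trace}\tilde A(W)\le\Phi_k(\operatorname{span}W)$ for every feasible $W$.

### 3.1 The Ritz EigenGame

With a readout, additional players can make the loss arbitrarily small. Fix $\alpha$, put $\kappa=k/\alpha$, and define

$$
\gamma_0=0,\qquad \gamma_{j+1}=\gamma_j+\frac{(1-\sqrt{\gamma_j})^2}{\kappa}. \tag{5}
$$

Let $A_1=A$. For $j\ge1$, take the Ritz pairs $(\mu_i,u_i)$ of $V_j=\operatorname{span}(w_1,\dots,w_j)$ and set

$$
A_{j+1}[w]=\overbrace{A[w]}^{\text{reward}}-\overbrace{\mu_kB[w]}^{\text{threshold}}
-\overbrace{\gamma_j^{-1/2}\sum_{i:\,\mu_i>\mu_k}(\mu_i-\mu_k)\langle u_i,w\rangle^2}^{\text{deflation}}. \tag{6}
$$

The factor $\gamma_j^{-1/2}\ge1$ makes the early players deflate by more than their parents have found.

**Definition 3.1.** The *Ritz EigenGame* has players $1,\dots,m$, strategy space $S$ and utilities $\mathcal U_j(w)=u(w;A_j,B)$.

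**Theorem 3.2 (Near-optimal equilibria).** *For every $A$, $B$ and $S$, every $\alpha$-equilibrium of the Ritz EigenGame satisfies*

$$
\Phi_k(V_m)\ \ge\ \gamma_m\,\mathrm{OPT}_k\ \ge\ \frac{m}{m+4k/\alpha}\,\mathrm{OPT}_k .
$$

*Moreover, $\gamma_m>0.33$ whenever $m\ge k/\alpha$.*

We prove this in Appendix B.2. Players who obtain only a fixed fraction of their best utility thus approach the global optimum of (1) collectively. The next result, proved in Appendix C.3, bounds how much can be improved.

**Theorem 3.3 (Limits with a readout).** *Let $\varepsilon>0$.*

*(a) Consider any algorithm making a bounded number of queries with $r=1$. There is an instance with $A\succeq0$ on which, with probability at least $1-\varepsilon$, every span $V$ of $m$ received lines has*

$$
\Phi_k(V)\le\Big(\frac m{m+k-1}+\varepsilon\Big)\mathrm{OPT}_k .
$$

*(b) For $A\succeq0$ and $m=k$ this is sharp. Using $O(k^2/\varepsilon)$ exact top-1 queries, one can find $k$ strategies whose span has $\Phi_k\ge\big(\frac k{2k-1}-\varepsilon\big)\mathrm{OPT}_k$.*

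*(c) For all large $k$ there is an instance with the following property. Every hierarchical game with $k$ players, whose utilities depend only on Gram matrices and admit best responses, has a Nash equilibrium with $\Phi_k<0.365\,\mathrm{OPT}_k$.*

### 3.2 Deep Canonical Correlation Analysis

Let $X,Y$ be two views. Let $\mathcal F,\mathcal G$ be any classes of centred, square-integrable scalar functions of $X$ and of $Y$, closed under scaling. The Deep CCA optimum is

$$
\mathrm{DCCA}_k=\sup\Big\{\sum_{i=1}^k\operatorname{Corr}(f_i,g_i):\ f_i\in\mathcal F,\ g_i\in\mathcal G,\ \operatorname{Cov}(f)=\operatorname{Cov}(g)=I_k\Big\}.
$$

This covers $k$-output networks with a linear last layer, since each whitened output is a scalar network with the same hidden layers. Take $S=\mathcal F\times\mathcal G$, with

$$
A[(f,g)]=2\operatorname{Cov}(f,g),\qquad B[(f,g)]=\operatorname{Var}f+\operatorname{Var}g .
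$$

Write $\mathrm{TCC}_k$ for the sum of the top $k$ canonical correlations between the learnt features of the two views.

**Corollary 3.4.** *For every distribution and all $\mathcal F,\mathcal G$, an $\alpha$-equilibrium has $\mathrm{TCC}_k\ge\frac\alpha4\mathrm{DCCA}_k$ in the Barrier EigenGame, and $\mathrm{TCC}_k\ge\gamma_m\mathrm{DCCA}_k$ in the Ritz EigenGame.*

*Proof.* For any competitor, the vectors $(f_i,g_i)/\sqrt2$ are orthonormal, so $\mathrm{OPT}_k\ge\mathrm{DCCA}_k$. The span $V$ of the players lies in the direct sum of their two feature spaces. The non-zero Ritz values of that sum are the canonical correlations and their negatives. Hence $\mathrm{TCC}_k\ge\Phi_k(V)$. ∎

The limit in Theorem 3.3(a) also holds for CCA, with queries that return one function from each view. For $k\ge2$ and $\varepsilon\le1/2$, the number of such pairs needed to guarantee $(1-\varepsilon)\mathrm{DCCA}_k$ is therefore $\Theta(k/\varepsilon)$.

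## 4 Related Work

The equilibrium results of Gemp et al. (2021, 2023) and Chapman et al. (2022) allow players to choose any direction. Deng et al. (2022) and Ryu et al. (2024) use hierarchical objectives with networks, and characterise the optima when the eigenfunctions can be represented. Chapman et al. (2024) give a joint Eckart–Young objective for Deep CCA. Jambulapati et al. (2024) analyse black-box reductions from $k$-PCA to 1-PCA, and Liao et al. (2025) analyse parallel deflation. Their subroutines approximate the unrestricted top eigenvector, whereas ours may return functions far from every eigenvector.

For sparse PCA, Mackey (2008) compared deflation rules. Asteris et al. (2015) showed that extracting disjoint sparse components one at a time can be suboptimal. Cancès et al. (2014) studied the convergence of greedy dictionary methods for a single eigenvalue.

The closest precedents for Theorem 3.2 are greedy sparse regression (Shalev-Shwartz et al., 2010) and greedy column selection (Altschuler et al., 2016). They give rates of order $k/m$ for the *full* trace on the selected span when $A\succeq0$, which is a least-squares problem. Theorem 3.2 handles indefinite $A$, as CCA requires, and retains only $k$ of the $m$ directions. Theorem 3.3(b) does use the least-squares structure. It combines the Frank–Wolfe method (Jaggi, 2013) with Maurey's sampling argument (Pisier, 1981).

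The potential in Theorem 2.2 is the upper barrier of Batson, Spielman and Srivastava (2012). A barrier restricted to the leading eigenvalues appears in Kolla et al. (2010). We use it to design a utility, and the optimal tuple enters only in the analysis. Srivastava and Trevisan (2018) proved related limits for graph sparsification. The proof of Theorem 2.3 uses spectral concentration at speed $k^2$, in the manner of Guionnet and Zeitouni (2000).

## 5 Conclusion

Learning one component at a time costs a factor of exactly four in the worst case, for any GEP and any function class. With a linear readout, $\Theta(k/\varepsilon)$ single-output models are necessary and sufficient for relative error $\varepsilon$.

These results are reductions to single-output training. They do not show that gradient descent finds good responses, and they produce separate networks rather than one shared network. For indefinite $A$ with $k$ strategies and a readout, we have only located the optimal constant between $0.33$ and $1/2$.

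## A Comparison to Previous Games

In each example, $S$ is the union of the lines through the listed vectors.

### A.1 $\Delta$-EigenGame

The second player of Chapman et al. (2022) has utility $u(w;A,B)-A(w,w_1)B(w_1,w)$. Take the three coordinate vectors, with

$$
A=\begin{pmatrix}1&-1&0\\-1&0&0\\0&0&1/2\end{pmatrix},\qquad
B=\begin{pmatrix}1&1/2&0\\1/2&1&0\\0&0&1\end{pmatrix}.
$$

The top two eigenvalues are positive and distinct. The first player chooses $\pm e_1$. The second then has utility $t^2/2$ at $te_2$, which is unbounded. So no equilibrium exists.

### A.2 Exact Orthogonality

Take $e_1,\dots,e_k$ and $v=k^{-1/2}\sum_ie_i$, with $B=I$ and $A=I+vv^\top$. The first component is $v$, with value $2$. No non-zero strategy is orthogonal to it, although $\mathrm{OPT}_k\ge k$.

### A.3 Hotelling Deflation

With $B=I$, this rule chooses a unit maximiser $s_j$ of $A_j$ and sets $A_{j+1}=A_j-A_j[s_j]\,s_js_j^\top$. Let $e,\xi_1,\dots,\xi_k,h_1,\dots,h_k$ be orthonormal. Take the $h_i$ and the vectors

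$$
s_i=k^{-1/4}e+(1-k^{-1/2})^{1/2}\xi_i,\qquad\text{with}\quad A=\sqrt k\,ee^\top+\tfrac13\textstyle\sum_ih_ih_i^\top .
$$

We have $A[s_i]=1$, and $\langle s_i,s_l\rangle^2=1/k$ for $i\ne l$. At step $j\le k$ an unused $s_i$ scores $(1-1/k)^{j-1}>1/3$, and a used one scores at most zero. The rule therefore selects $s_1,\dots,s_k$. Their span has $\Phi_k\le\sqrt k$, while $\mathrm{OPT}_k\ge k/3$.

### A.4 Projection Deflation

This rule scores a strategy by the value of $A$ on its component orthogonal to the parents. Take linearly independent unit vectors $v,h_1,\dots,h_k,z_1,\dots,z_k$. Let them be orthogonal, except that $\langle v,h_i\rangle=t=1/(2\sqrt k)$. Set $A[v]=2$, $A[h_i]=1$, $A(v,h_i)=1/t$ and $A[z_i]=1/k$, with all other entries zero.

The first choice is $v$. Since $A[h_i-tv]=2t^2-1<0$, every later choice is some $z_i$. Thus $\Phi_k<3$, while $\mathrm{OPT}_k\ge k$.

## B Proofs for the Sequential Games

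### B.1 Barrier EigenGame Theory

*Proof of Theorem 2.2.* Let $N\succeq0$ have rank at most $k$ and padded eigenvalues $\nu_1,\dots,\nu_k$. For $b>\|N\|$ put

$$
\phi(b,N)=\sum_{i=1}^k\frac1{b-\nu_i}=\frac kb+\operatorname{trace}\big((bI-N)^{-1}-b^{-1}I\big).
$$

Write $N_j=\sum_{l\le j}w_lw_l^*$. We show by induction that

$$
\|N_j\|<b_j,\qquad \phi(b_j,N_j)=2k. \tag{7}
$$

This holds for $j=0$. Assume it for $j-1$, and put $N=N_{j-1}$.

*A good response exists.* Let $W^\circ$ be feasible, with operator $M$ as in (2). Since $q_j$ is increasing, $q_j(N)-q_j(0)I$ is positive semi-definite. It also has finite rank. Hence (2) gives

$$
\sum_iB_j[w_i^\circ]\le k\,q_j(0)+\operatorname{trace}\big(q_j(N)-q_j(0)I\big)
=\phi(b_j,N)+\frac1{D_j}\sum_i\frac1{(b_j-\nu_i)^2}.
$$

The first term on the right is at most $2k$ by (7). So is the second, because

$$
D_j=\frac1{2k}\sum_i\frac1{(b_{j-1}-\nu_i)(b_j-\nu_i)}\ge\frac1{2k}\sum_i\frac1{(b_j-\nu_i)^2}.
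$$

Let $\rho=\sup_{s\in S\setminus\{0\}}A[s]/B_j[s]$, which is positive. Then $\operatorname{trace}\tilde A(W^\circ)\le\rho\sum_iB_j[w_i^\circ]\le4k\rho$, so $\rho\ge\mathrm{OPT}_k/(4k)$. By (3) and the definition of an $\alpha$-equilibrium,

$$
B_j[w_j]=1,\qquad A[w_j]\ge\frac{\alpha\,\mathrm{OPT}_k}{4k}. \tag{8}
$$

*The response preserves (7).* Put $R=(b_jI-N)^{-1}$ and $w=w_j$. The equality in (8) reads

$$
\langle w,Rw\rangle+\langle w,R^2w\rangle/D_j=1 .
$$

In particular $\langle w,Rw\rangle<1$, so $\|N+ww^*\|<b_j$. The Sherman–Morrison formula now gives

$$
\phi(b_j,N+ww^*)=\phi(b_j,N)+\frac{\langle w,R^2w\rangle}{1-\langle w,Rw\rangle}
=\phi(b_j,N)+D_j=\phi(b_{j-1},N)=2k .
$$

This completes the induction. Finally, $\|\tilde B(W)\|=\|N_k\|<b_k=1$, so $W$ is feasible. Summing (8) over $j$ gives the stated value. ∎

*Proof of Proposition 2.4.* Let $W\in S^k$. Replacing the population forms by the sample forms changes entry $(i,l)$ of each Gram matrix by at most $\delta\|w_i\|\|w_l\|$. Both $\|\tilde B(W)\|$ and $\operatorname{trace}\tilde A(W)$ therefore change by at most $\delta\sum_i\|w_i\|^2\le k\delta\|\tilde B(W)\|$.

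It follows that the sample optimum is at least $(\mathrm{OPT}_k-k\delta)/(1+k\delta)$. It also follows that $\sqrt{1-k\delta}\,W$ is feasible whenever $W$ is feasible for the sample problem. By Theorem 2.2, the rescaled equilibrium has population value at least

$$
\frac\alpha4\cdot\frac{1-k\delta}{1+k\delta}\,(\mathrm{OPT}_k-k\delta)-k\delta\ \ge\ \frac\alpha4(1-2k\delta)\mathrm{OPT}_k-2k\delta. \qquad ∎
$$

### B.2 Ritz EigenGame Theory

The main step is an inequality of Cauchy–Schwarz type that remains valid for indefinite $A$.

**Lemma B.1.** *Let $V$ have Ritz pairs $(\mu_i,u_i)$ as in Section 3. Put $\tau=\mu_k$ and $Y[w]=\sum_{\mu_i>\tau}(\mu_i-\tau)\langle u_i,w\rangle^2$. For a unit vector $s$, let $\Delta=\Phi_k(V+\mathbb Rs)-\Phi_k(V)$. Then*

$$
A[s]-\tau\le\big(\sqrt{Y[s]}+\sqrt\Delta\big)^2 .
$$

*Proof.* Adjoin to $H$ and to $V$ a further $k$ orthonormal directions in the kernel of $A$. This changes neither $\Phi_k$ nor $Y$, and $\Phi_k$ becomes the sum of the top $k$ Ritz values without truncation. Let $Q=\operatorname{span}(u_1,\dots,u_k)$ and $A'=A-\tau B$. Then $A'=Y$ on $Q$, so the claim is immediate if $s\in Q$.

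Otherwise write $s=p+\sigma s'$, where $p\in Q$, $\sigma>0$ and $s'$ is a unit vector orthogonal to $Q$. Put $y=Y[s]=Y[p]$. Let $-x$ be the least eigenvalue of $A'$ on $Q\oplus\mathbb Rs'$. Since $A'[u_k]=0$, we have $x\ge0$.

This space has dimension $k+1$. Subtracting the least eigenvalue from the trace shows that its top $k$ Ritz values for $A$ sum to $\Phi_k(V)+g$, where $g=A'[s']+x$. Hence $0\le g\le\Delta$.

The form $A'+xB$ is positive semi-definite on the same space. Its values at $p$ and $s'$ are $y+x\|p\|^2$ and $g$. By Cauchy–Schwarz,

$$
A'[s]+x\le y+x\|p\|^2+\sigma^2g+2\sigma\sqrt g\,\sqrt{y+x\|p\|^2}.
$$

The last term is at most

$$
2\sqrt{gy}+2\sigma\|p\|\sqrt{gx}\le2\sqrt{gy}+x\sigma^2+g\|p\|^2 .
$$

Since $\|p\|^2+\sigma^2=1$, the terms in $x$ cancel. We are left with $A'[s]\le y+g+2\sqrt{gy}$. ∎

*Proof of Theorem 3.2.* Normalise $\mathrm{OPT}_k=1$ and write $v_j=\Phi_k(V_j)$. By (5), $1/\kappa\le\gamma_j\le1$ for $j\ge1$. We show that $v_j\ge\gamma_j$. For the first player, (3) gives $v_1\ge\alpha\,\mathrm{OPT}_1\ge1/\kappa=\gamma_1$.

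Let $j\ge1$ and $\beta=\sqrt{\gamma_j}$. Define $\tau$ and $Y$ from $V_j$, so that $A_{j+1}=A-\tau B-Y/\beta$ and $v_j=k\tau+\operatorname{trace}Y$. If $\beta<1$, then $(\sqrt y+\sqrt\Delta)^2\le y/\beta+\Delta/(1-\beta)$. Lemma B.1 therefore gives, for every unit $s$,

$$
\Phi_k(V_j+\mathbb Rs)-v_j\ge(1-\beta)A_{j+1}[s]. \tag{9}
$$

For $\beta=1$ this inequality is trivial. For any feasible $W^\circ$, (2) gives

$$
\sum_iA_{j+1}[w_i^\circ]\ge\operatorname{trace}\tilde A(W^\circ)-k\tau-\frac{\operatorname{trace}Y}\beta
\ge\operatorname{trace}\tilde A(W^\circ)-\frac{v_j}\beta .
$$

Suppose that $1-v_j/\beta>0$. Since $\sum_i\|w_i^\circ\|^2\le k$, the supremum of $A_{j+1}$ over unit vectors of $S$ is at least $(1-v_j/\beta)/k$. By (3), the direction of $w_{j+1}$ attains at least $\alpha$ times this. Thus (9) yields

$$
v_{j+1}\ge v_j+\frac{1-\beta}\kappa\Big(1-\frac{v_j}\beta\Big). \tag{10}
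$$

If $1-v_j/\beta\le0$, then (10) follows from $v_{j+1}\ge v_j$. The right side of (10) is non-decreasing in $v_j$, because $\kappa\beta\ge\sqrt\kappa\ge1$. Substituting $v_j\ge\beta^2$ gives $v_{j+1}\ge\gamma_{j+1}$.

It remains to bound $\gamma_m$, which we may assume is below $1$. Put $e_j=1-\gamma_j$. Since $1-\sqrt{\gamma_j}\ge e_j/2$, we have $e_{j+1}\le e_j-e_j^2/(4\kappa)$. Hence $1/e_{j+1}\ge1/e_j+1/(4\kappa)$, which gives $\gamma_m\ge m/(m+4\kappa)$.

For the last claim, let

$$
F(\gamma)=\int_0^\gamma\frac{dv}{(1-\sqrt v)^2}=\frac{2\sqrt\gamma}{1-\sqrt\gamma}+2\log(1-\sqrt\gamma).
$$

The integrand is increasing, so (5) gives $F(\gamma_{j+1})-F(\gamma_j)\ge1/\kappa$. For $m\ge\kappa$ we obtain $F(\gamma_m)\ge1>F(0.33)=0.991\ldots$ ∎

## C Proof of the Optimality Results

We hide a good tuple among many decoys. Each small part of the tuple is distributed exactly like a group of decoys, so no score can single it out.

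### C.1 Hiding a Solution

**Lemma C.1.** *Let $G_1,\dots,G_n$ be i.i.d. random finite sets of lines. Independently, let $\mathcal H$ be a random finite set of lines with subsets $\mathcal H_1,\dots,\mathcal H_J$, each distributed as $G_1$. Suppose that every possible answer contains at most $r$ lines, and that those of its lines lying outside $\bigcup_iG_i$ belong to a single $\mathcal H_l$. Run an algorithm with $T$ queries on the class $\mathcal H\cup\bigcup_iG_i$. It receives a line outside $\bigcup_iG_i$ with probability at most $JTr/(n+1)$.*

*Proof.* Fix the internal randomness of the algorithm. Consider the first answer that contains a line outside $\bigcup_iG_i$, and let $\mathcal H_l$ contain all such lines of that answer. Every answer up to this one is available in the smaller class $\mathcal H_l\cup\bigcup_iG_i$. Since ties are broken by a fixed order, the run on that class receives the same answers. It therefore receives a line that belongs only to the group $\mathcal H_l$.

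For fixed $l$, the $n+1$ groups of the smaller class are exchangeable, and the run depends only on their union. At most $Tr$ groups can be the sole owner of a received line. The event thus has probability at most $Tr/(n+1)$. Now sum over $l$. ∎

### C.2 The Constant Four

We use three standard facts. In (i) and (iii), the matrices have independent $N(0,1/k)$ entries.

(i) If $X$ is $k\times k$ and $g$ is bounded and continuous, then $k^{-1}\operatorname{trace}g(X^\top X)\to\int g\,d\mu$ in probability. Here $\mu$ has density $(2\pi)^{-1}\sqrt{(4-x)/x}$ on $(0,4)$ (Marchenko and Pastur, 1967).

(ii) An $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/(2L^2)}$.

(iii) If $Z$ is $k\times r$ with $r\le k$, all its singular values lie within $\sqrt{r/k}+t$ of $1$, except with probability $2e^{-kt^2/2}$.

For (ii) and (iii), see Davidson and Szarek (2001).

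**Lemma C.2.** *For every $\varepsilon\in(0,1)$ there is $a>0$ with the following property. Let $n=\lceil e^{ak}\rceil$ and $1\le r\le ak$. Let $O_1,\dots,O_n$ be independent uniformly random $k\times r$ matrices with orthonormal columns. With probability tending to one as $k\to\infty$, uniformly in $r$, every $k$ distinct columns $x_1,\dots,x_k$ and all $c_j\ge0$ satisfy*

$$
\sum_jc_jx_jx_j^\top\preceq I\quad\Longrightarrow\quad\sum_jc_j\le\Big(\frac14+\varepsilon\Big)k .
$$

*Proof.* Put $\delta=\varepsilon/7$. Choose a Lipschitz function $g\ge0$, supported in $[4-\delta,4]$, with $\int g\,d\mu=1$. For a $k\times k$ matrix $X$, define

$$
d_j=[g(X^\top X)]_{jj},\qquad E(X)=\sum_j|d_j-1| .
$$

*A certificate.* Suppose that $X$ has unit columns $x_j$ and that $\sum_jc_jx_jx_j^\top\preceq I$. Then each $c_j\le1$. Let $h(x)=g(x)/x$, with $h(0)=0$, and let $Y=h(XX^\top)\succeq0$. Since $X^\top YX=g(X^\top X)$,

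$$
\sum_jc_jd_j=\operatorname{trace}\Big(Y\sum_jc_jx_jx_j^\top\Big)\le\operatorname{trace}Y\le\frac{\sum_jd_j}{4-\delta}.
$$

Consequently

$$
\sum_jc_j\le\frac{k+E(X)}{4-\delta}+E(X)\le\Big(\frac14+\delta\Big)k+2E(X). \tag{11}
$$

It suffices to show that $E(X)\le3\delta k$ for every selection of columns.

*A Lipschitz bound.* Let $\psi(t)=g(t^2)$. For symmetric matrices $P,P'$ with eigenpairs $(p_i,u_i)$ and $(p'_l,u'_l)$,

$$
\|\psi(P)-\psi(P')\|_F^2=\sum_{i,l}\big(\psi(p_i)-\psi(p'_l)\big)^2\langle u_i,u'_l\rangle^2\le\operatorname{Lip}(\psi)^2\|P-P'\|_F^2 .
$$

Apply this to $P=\left(\begin{smallmatrix}0&X\\X^\top&0\end{smallmatrix}\right)$. It shows that $E$ is $L\sqrt k$-Lipschitz in the Frobenius norm, where $L=\max(1,\sqrt2\operatorname{Lip}\psi)$. Set $a=\delta^2/(9L^2)$.

*Gaussian columns.* Let $X$ be as in (i). The law of $X^\top X$ is orthogonally invariant. Given its eigenvalues, $d_j$ is therefore a quadratic form in a uniform unit vector. It has mean $k^{-1}\operatorname{trace}g(X^\top X)$ and variance at most $2\|g\|_\infty^2/k$. By (i), $\mathbb E\,E(X)=o(k)$. By (ii), for large $k$,

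$$
\Pr\big(E(X)>2\delta k\big)\le e^{-\delta^2k^2/(2L^2)}=e^{-9ak^2/2}.
$$

Take independent $k\times r$ matrices $Z_1,\dots,Z_n$ as in (iii). There are at most $(nr)^k\le e^{2ak^2}$ selections of $k$ of their columns. With probability tending to one, all selections have $E\le2\delta k$.

*Orthonormal groups.* Realise $O_i$ as $Z_i(Z_i^\top Z_i)^{-1/2}$. Apply (iii) with $t=2\sqrt a$. Except with probability $2ne^{-2ak}\to0$, we have $\|O_i-Z_i\|\le3\sqrt a$ for all $i$. Replacing the selected columns then changes $X$ by at most $3\sqrt{ak}$ in Frobenius norm. It changes $E$ by at most $3L\sqrt a\,k=\delta k$. Now apply (11). ∎

*Proof of Theorem 2.3.* Let $G_i$ consist of the lines through the columns of $O_i$. Let $\mathcal H$ consist of the lines through an independent uniformly random orthonormal basis of $\mathbb R^k$. Take $S$ to be the union of all these lines. With $A=B=I$ we have $\mathrm{OPT}_k=k$.

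Each of the $J=\binom kr$ subsets of $r$ basis lines is distributed as $G_1$. Choose $c\le a$ so small that $JTr\le e^{ak/2}$ for all large $k$, whenever $r\le ck$ and $T\le e^{ck}$. By Lemma C.1, the algorithm receives only lines from the $G_i$, with probability tending to one.

For an output on these lines, combine strategies that lie on the same line and add zero weights if necessary. Its operator (2) then has the form $\sum_{j\le k}c_jx_jx_j^\top$, and its value is $\sum_jc_j$. Lemma C.2 bounds this value. Averaging over the random class gives a fixed class with the required property. ∎

### C.3 Linear Readouts

*Proof of Theorem 3.3(a).* In $\mathbb R e\oplus\mathbb R^D$, with $e$ a unit vector, take $B=I$ and $A=ee^\top$. The decoys are

$$
s_j=k^{-1/2}e+(1-1/k)^{1/2}\xi_j,\qquad j=1,\dots,n,
$$

where the $\xi_j$ are independent uniform unit vectors in $\mathbb R^D$. Choose orthonormal $h_1,\dots,h_k$ with $k^{-1/2}\sum_ih_i=e$, and apply an independent uniformly random rotation fixing $e$. Let $S$ consist of the lines through the $s_j$ and the $h_i$. Then $\mathrm{OPT}_k=1$, and each $h_i$ is distributed as $s_1$. The claim is trivial for $k=1$, so let $k\ge2$.

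If the algorithm makes $T$ queries, take $n\ge2kT/\varepsilon$. By Lemma C.1 it receives only decoys, except with probability $\varepsilon/2$. As $D\to\infty$, the Gram matrix of the $n$ decoys converges in probability to $(1-1/k)I+k^{-1}\mathbf 1\mathbf 1^\top$. For every span $V$ of $m$ distinct decoys, with Gram matrix $G$, we therefore have

$$
\Phi_k(V)=\|P_Ve\|^2=\frac1k\mathbf 1^\top G^{-1}\mathbf 1\ \longrightarrow\ \frac m{m+k-1},
$$

where $P_V$ is the orthogonal projection. Take $D$ large and average over the class.

For CCA, let $X,Y$ be jointly Gaussian with identity covariances and $\operatorname{Cov}(X,Y)=\frac12ee^\top$. Let $\mathcal F,\mathcal G$ be the linear functions given by two independent copies of this class. Then $\mathrm{DCCA}_k=1/2$, and feature spaces $U,V$ have $\mathrm{TCC}_k=\frac12\|P_Ue\|\|P_Ve\|$. Apply Lemma C.1 with groups containing one line from each view, $J=k^2$ and $r=2$. For large $n$ and $D$ the same bound follows. ∎

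*Proof of Theorem 3.3(b).* Write $A[w]=\|Rw\|^2$ with $R\succeq0$. Suppose that an operator $X$ has range in $V$, where $\dim V\le k$. Using the trace inner product,

$$
\Phi_k(V)=\|P_VR\|_F^2\ge2\langle X,R\rangle-\|X\|_F^2 . \tag{12}
$$

One query determines $L=k\sqrt{\mathrm{OPT}_1}$. Let $\mathcal C$ be the convex hull of the pairs $(\ell\,sc^*,\ell)$, where $s\in S$ is a unit vector, $\|c\|\le1$ and $0\le\ell\le L$. On $\mathcal C$ define the concave function

$$
f(X,\ell)=2\langle X,R\rangle-(1-1/k)\|X\|_F^2-\ell^2/k .
$$

*Rounding.* A non-zero point of $\mathcal C$ has $X=\sum_ia_is_ic_i^*$ and $\ell=\sum_ia_i$, with $a_i\ge0$. Draw $k$ independent indices with probabilities $a_i/\ell$, and let $\hat X$ be the average of the corresponding $\ell s_ic_i^*$. Then $\mathbb E\hat X=X$ and $\mathbb E\|\hat X\|_F^2\le(1-1/k)\|X\|_F^2+\ell^2/k$. By (12), some choice of $k$ of the $s_i$ has $\Phi_k\ge f(X,\ell)$. Finding it needs no further queries.

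*The maximum of $f$.* Let $W$ be feasible with value $v$. Take $X=MR=\sum_iw_i(Rw_i)^*$ and $\ell=\sum_i\|w_i\|\|Rw_i\|\le\sqrt{kv}\le L$. Then $(X,\ell)\in\mathcal C$, with $\langle X,R\rangle=v$ and $\|X\|_F^2\le v$. For $t=k/(2k-1)$,

$$
f(tX,t\ell)\ge v\big(2t-(2-1/k)t^2\big)=\frac k{2k-1}\,v .
$$

*Optimisation.* For $x,y\in\mathcal C$ and $t\in[0,1]$,

$$
f(x+t(y-x))\ge f(x)+t\langle\nabla f(x),y-x\rangle-4L^2t^2 .
$$

Under this curvature bound, $n$ Frank–Wolfe steps give a point within $16L^2/(n+2)$ of $\sup_{\mathcal C}f$ (Jaggi, 2013, Theorem 1). Each step maximises the linearisation of $f$ over $\mathcal C$. This reduces to maximising $\|(R-(1-1/k)X)^*s\|^2$ over unit $s\in S$, which is one top-1 query. Since $L^2\le k^2\mathrm{OPT}_k$, it suffices to take $n=\lceil16k^2/\varepsilon\rceil$. ∎

*Proof of Theorem 3.3(c).* Take $B=I$ and orthonormal vectors $e_0,\dots,e_k$. Put $t_j=\sqrt{3/k}\,(1-j/k)$ for $1\le j\le k$. Their squares sum to less than one, so there is $t_0>0$ for which $h=\sum_{j=0}^kt_je_j$ is a unit vector.

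Using further dimensions, choose orthonormal $h_1,\dots,h_k$ whose projections onto $\operatorname{span}(e_0,\dots,e_k)$ all equal $h/\sqrt k$. This is possible because $I-k^{-1}\mathbf 1\mathbf 1^\top\succeq0$. Define the unit vectors

$$
s_j=k^{-1/2}\sum_{1\le l<j}t_le_l+\sigma_je_j,\qquad \sqrt{1-1/k}\le\sigma_j\le1 .
$$

There is a unique $a=\sum_{l=0}^ka_le_l$ with $\langle a,s_j\rangle=k^{-1/2}$ for all $j$ and $\langle a,h\rangle=1$, since these equations are triangular. Let $A=aa^\top$, and let $S$ consist of the lines through the $s_j$ and $h_i$. Every $A$-entry between these vectors equals $1/k$, so $\mathrm{OPT}_k=1$.

The vectors $s_j,\dots,s_k,h_1,\dots,h_k$ all have the same projection onto $\operatorname{span}(s_1,\dots,s_{j-1})$. If the parents of player $j$ lie in that span, its utility cannot distinguish between these vectors. It then has a best response on one of the lines through $s_1,\dots,s_j$. By induction there is a Nash equilibrium inside $\operatorname{span}(e_1,\dots,e_k)$, so $\Phi_k\le\sum_{j=1}^ka_j^2$.

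Put $r_j=1-\sum_{1\le l<j}a_lt_l$. The equations for $a$ give

$$
a_j=\frac{r_j}{\sigma_j\sqrt k},\qquad r_{j+1}=r_j\Big(1-\frac{\sqrt3\,(1-j/k)}{\sigma_jk}\Big),\qquad r_1=1 .
$$

Taking logarithms and then Riemann sums, as $k\to\infty$ we obtain

$$
\sum_{j=1}^ka_j^2\ \longrightarrow\ \int_0^1e^{-\sqrt3(2x-x^2)}\,dx
=e^{-\sqrt3}\sum_{n\ge0}\frac{3^{n/2}}{n!\,(2n+1)}=0.3641\ldots<0.365. \qquad ∎
$$
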